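# Regulating Algorithms with Finite Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits are a leading proposal for controlling algorithmic discrimination. How much must an auditor see? Rambachan, Kleinberg, Ludwig and Mullainathan (2020) show that discrimination vanishes if an audit reveals the true prediction function. Their result assumes that ranking applicants by quality is the same as ranking them by group composition. We remove this assumption and the perfect audit by allowing the planner any mechanism without transfers. With $K$ groups and $J$ binary characteristics, an audit of $\mathrm{poly}(K/\varepsilon)\,2^{J/2}$ random records supports a regulation under which all characteristics may be used, discrimination is exactly zero, and welfare is within $\varepsilon$ of the first best. This holds for every prediction function, taste and capacity. The rate $2^{J/2}$ is necessary. In a two-group market with maximal bias $\beta$, the best guaranteed share of first-best welfare is $1/(1+(\beta-1)\beta^{-\beta/(\beta-1)})$ for audits of bounded size. It is $(1+\beta^{-1/2})/2$ for growing audits of size $O(2^{J/2})$, and it is one for audits of larger order.

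## 1 Introduction

Employers and lenders increasingly screen applicants with algorithms that they build themselves. A regulator who sees few members of some group admitted must decide whether this reflects the firm's information or its tastes. Audits promise to separate the two. Yet a firm that dislikes a group may present a predictor that is well calibrated and simply fails to identify the group's best members. The regulator must then detect information that she has not been shown.

Rambachan, Kleinberg, Ludwig and Mullainathan (2020), henceforth RKLM, give a welfare-economic case for audits. Their main regulatory result (Propositions 9 and 10) says that a planner who can audit lets firms use every predictive characteristic, and that discrimination then falls to zero. The result has three limitations. The audit reveals the ground truth without error. The population and preferences satisfy sufficiency, relevance, alignment and disadvantage conditions. Finally, optimality is established only among regulations that ban characteristics. RKLM leave finite samples and general policy instruments as open problems.

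This paper addresses all three limitations. The firm privately knows its prediction function, its tastes and its capacity. The planner may commit to any mechanism without transfers, and her only evidence is a random sample of $n$ records.

Our first result is that an audit of order $2^{J/2}$ records eliminates discrimination exactly and brings welfare arbitrarily close to the first best. Such an audit sees a vanishing fraction of the $2^J$ possible applicant profiles. The difficulty is that no finite sample reliably detects small misreports, and firms with different tastes gain from different misreports. We construct a test whose failure probability offsets these gains for all tastes at once.

We then ask what smaller audits achieve. For audits of bounded size, we characterize the best worst-case share of first-best welfare for any number of groups and any compact set of tastes. For the two-group market of RKLM we also solve the intermediate case. The share rises once the planner can evaluate the rules that a firm proposes. It then stays constant until she can detect what the firm has withheld.

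The broader set of instruments matters. RKLM ban the use of group membership, whereas our main regulation randomizes and sets group-specific admission targets. Example 1 shows that bans alone cannot deliver the result once their assumptions are dropped.

Later work has developed RKLM's analysis in other directions. Gans (2026) generalizes the separation of prediction from preferences. Liang et al. (2021) study the design of an algorithm's inputs. Blattner, Nelson and Spiess (2023) limit the regulator to a low-dimensional description of the firm's model. Verma et al. (2026) bound how far a firm can manipulate a fairness measure under a limited audit. Frankel (2021) and Martellini and Menzio (2024) treat biased hiring as a delegation problem. To our knowledge, neither exact elimination of discrimination from a finite audit nor the welfare guarantees below were previously known. We credit the techniques that we borrow in Sections 3.3 and 4.

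## 2 The Screening Decision and the Regulation Problem

### 2.1 The population and social welfare

An individual has a group $g\in\{0,\dots,K-1\}$, where $K\ge2$, characteristics $w\in\{0,1\}^J$, and an outcome of interest $Y\in\{0,1\}$. Call $x=(g,w)$ a *cell*. The planner knows the population shares $P(x)>0$, and $p_g$ denotes the share of group $g$. The true prediction function $\theta(x)=\mathbb E[Y\mid x]\in[0,1]$ is unrestricted.

A decision rule $t$ admits a fraction $t(x)\in[0,1]$ of each cell. Given welfare weights $\psi_g\in(0,1]$, write

$$q_g(t)=\sum_w t(g,w)P(g,w),\qquad u_g(t)=\psi_g\sum_w\theta(g,w)t(g,w)P(g,w),$$

and let $|t|=\sum_gq_g(t)$. Social welfare is $S(u)=\sum_gu_g$. First-best welfare at capacity $C\in[0,1]$ is

$$S^*(C)=\max\{S(u(t)):|t|\le C\}.$$

It is attained by admitting in descending order of $\psi_g\theta(g,w)$.

### 2.2 The market of firms

A firm has a private type $(\lambda,\theta,C)$, where $\lambda\in(0,\infty)^K$ describes its tastes. As in RKLM, it knows $\theta$ and maximizes the expectation of $\sum_{g,w}\lambda_g\theta(g,w)t(g,w)P(g,w)$. This payoff is a positive multiple of $b\cdot u(t)$, where

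$$b_g=\frac{\lambda_g/\psi_g}{\min_j\lambda_j/\psi_j}\ge1$$

is the firm's *bias* relative to the planner.

### 2.3 Audits and regulations

An *audit sample* consists of $n$ independent records $(x,Y)$ drawn from the population.

**Definition 1.** A **regulation** consists of a set of strategies for the firm and, for each strategy and audit sample, a lottery over decision rules. A strategy is **feasible** at capacity $C$ if, for every sample, $|t|\le C$ with probability one. A **best response** is a feasible strategy that maximizes the firm's expected payoff, evaluated before the sample is drawn. Every type in the market must have a best response.

A strategy may be a complete contingent plan, so the definition covers interactive procedures. It also covers the *model regulations* of RKLM, whose strategies are the rules that ignore the banned variables.

**Definition 2.** A regulation **eliminates discrimination** if, for every $\theta$ and $C$, the set of best responses is the same for all $\lambda$.

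Under any tie-breaking rule common to all tastes, the level of discrimination in RKLM's Definition 8 is then zero.

### 2.4 The limits of model regulations

RKLM's disadvantage condition requires that $\theta(w)$ and the ratio $P(0,w)/P(1,w)$ order the profiles $w$ identically. A planner who knows $P$ therefore knows the correct ranking before she audits. Without this condition, even a perfect audit need not make model regulations effective.

**Example 1.** Let $J=1$ and let the two values of $W$ be equally likely. Group 1 makes up 10 percent of those with $W=0$ and 90 percent of those with $W=1$. In both groups, $\theta=0.4$ at $W=0$ and $\theta=0.6$ at $W=1$. Let $C=1/2$, and compare a neutral firm, $\lambda=(1,1)$, with a discriminator, $\lambda=(2,1/2)$. Each admits the following half of the population.

| Variables allowed | Neutral firm | Discriminator |
|---|---|---|
| $W$ | $W=1$ | $W=0$ |
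| Group | Group 1 | Group 0 |
| Both | $W=1$ | Group 0 |

The only model regulation under which the two firms agree bans everything, so that admission is random.

## 3 Eliminating Discrimination with a Finite Audit

### 3.1 Rosters

The firm and the planner agree on how to rank individuals within a group. The planner therefore needs to control only the composition of admissions, and she must do so without knowing $C$.

**Definition 3.** Fix an integer $L$. A **roster** $r$ is a list in which each group appears $L$ times. Lay the entries along $[0,1]$ in order, giving each entry $g$ an interval of length $p_g/L$. Let $q^r_g(c)$ be the length assigned to group $g$ within $[0,c]$. A rule $t$ **follows** $r$ if $q(t)=q^r(|t|)$.

In a *roster regulation*, the firm discloses a prediction function $\hat\theta$. The planner draws a roster from a lottery that depends on $\hat\theta$, and then tests the disclosure against the audit sample. If the firm passes, it may use any rule that follows the roster. If it fails, nobody is admitted.

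### 3.2 Characterizing the outcome of the audit

**Proposition 1.** *For every $K,J,P,\psi$ and $\varepsilon\in(0,1)$, there is a roster regulation using*

$$n=O\big(K^9\varepsilon^{-20}\,2^{J/2}\big)$$

*records, with an absolute implied constant, such that the following hold for every $\theta$ and $C$.*

1. *For every $\lambda$, it is a best response to disclose $\hat\theta=\theta$ and to fill the roster up to capacity, admitting within each group in descending order of $\theta$.*
2. *The regulation eliminates discrimination.*
3. *Every best response yields expected welfare of at least $S^*(C)-\varepsilon$.*

No characteristic is banned, and the planner sees neither the training data nor the training procedure. The conclusions hold type by type, so they hold for every distribution of firms in the market.

The intuition is as follows. A misreport can make a favored roster more likely to be drawn. We choose the test so that the probability that any given roster is *drawn and approved* is largest when the report is true. The firm then cannot trade one roster against another, and its ranking of rosters is irrelevant. The test needs an estimate of the squared error of the disclosure, which can be obtained from two records in the same cell. Such pairs begin to appear in samples of order $2^{J/2}$.

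**Remark 1.** We have not optimized the dependence on $K$ and $\varepsilon$, and the constants are too large for direct use. The dependence on $J$ is optimal by Corollary 2. If the planner can instead sample two individuals from a cell of her choice, she can generate the pairs in Step 3 of the proof directly. The number of records is then independent of $J$.

### 3.3 Connections to previous work

Quotas as a means of aligning a biased agent appear in Frankel (2014). Our lottery is the exponential mechanism of McSherry and Talwar (2007), applied to an objective smoothed as in Nesterov (2005). Fotakis et al. (2015) combine that mechanism with exact verification of selected agents. Dughmi et al. (2017) use Bernoulli factories to obtain exact incentive compatibility from samples, and we follow them in working with coins of exactly known functional form.

That a claim can be checked with about the square root of the data needed to learn it is known from interactive proofs (Chiesa and Gur, 2018; Goldwasser et al., 2021; Mutreja and Shafer, 2023). Collision statistics and the splitting of cells into equal bins come from distribution testing (Goldreich and Ron, 2011; Goldreich, 2016). These methods rule out large misreports but leave room for small ones. Proposition 1 removes the incentive for small misreports as well, with a fixed sample size, no transfers and unknown tastes.

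## 4 The Second-Best Problem with Smaller Audits

### 4.1 The welfare guarantee

Fix $K$, $\psi$ and a nonempty compact set of tastes, and let $\mathcal B$ be the corresponding set of biases. Let $n_J$ be the audit size when there are $J$ characteristics.

**Definition 4.** A share $\rho\ge0$ is **attainable** if there is a sequence $e_J\to0$ with the following property. For every $J$ and $P$, some regulation with $n_J$ records yields expected welfare of at least $\rho S^*(C)-e_J$ at every best response of every type with bias in $\mathcal B$. The **welfare guarantee** $\rho^*$ is the supremum of attainable shares.

This is a worst-case criterion, and it does not require that discrimination be eliminated.

**Definition 5.** A **two-group market with maximal bias** $\beta>1$ has $K=2$ and $(\beta,1)\in\mathcal B\subseteq\{(b_0,1):1\le b_0\le\beta\}$.

The tastes in RKLM have this form, with $\beta=\bar\lambda_0\psi_1/(\bar\lambda_1\psi_0)$, where $\bar\lambda$ is the discriminators' taste.

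### 4.2 Audits of bounded size

For $\gamma\in(0,1)$ and a sequence $b^1,b^2,\dots$ in $\mathcal B$, define

$$f^k_g=\frac{\gamma}{b^k_g}\prod_{i<k}\Big(1-\frac{\gamma}{b^i_g}\Big),\qquad \Gamma_\gamma=\sup_{(b^k)}\ \sum_{k\ge1}\max_gf^k_g.$$

For each $g$ the numbers $f^k_g$ sum to one, so $1\le\Gamma_\gamma\le K$.

**Proposition 2.** *If $(n_J)$ is bounded, then for every $\gamma\in(0,1)$,*

$$\frac1{\Gamma_\gamma}\le\rho^*\le\frac{1+\gamma}{\Gamma_\gamma}.$$

*Hence $\rho^*=\lim_{\gamma\downarrow0}1/\Gamma_\gamma$. The lower bound is achieved without any records.*

The regulation asks the firm for a list of rules. It draws one of them and cancels each group's admissions with a probability that depends on the rule's position in the list. Cancellation takes the place of a fine, as the discarding of resources does in Cole et al. (2013). He et al. (2026) study a related worst-case delegation problem with a scalar action.

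**Corollary 1.** *Suppose that $(n_J)$ is bounded and $\beta>1$.*

1. *In a two-group market with maximal bias $\beta$,*
$$\rho^*=\rho_0(\beta):=\frac1{1+(\beta-1)\beta^{-\beta/(\beta-1)}}.$$
2. *If any group may be favored, so that $\mathcal B=\{b\in[1,\beta]^K:\min_gb_g=1\}$, then $\rho^*=(K+\beta-1)/(K\beta)$.*

### 4.3 Audits that can evaluate proposed rules

With a growing sample, the planner can estimate $u(t)$ for any proposed rule. She may still be unable to tell whether a better rule exists.

**Proposition 3.** *Consider a two-group market with maximal bias $\beta$, and let $\rho_1(\beta)=(1+\beta^{-1/2})/2$.*

1. *If $n_J\to\infty$, then $\rho^*\ge\rho_1(\beta)$.*
2. *If $\liminf_Jn_J2^{-J/2}<\infty$, then $\rho^*\le\rho_1(\beta)$.*

In this range, regulation resembles project choice with verifiable proposals (Armstrong and Vickers, 2010; Guo and Shmaya, 2023; Gan and Li, 2026). Part 1 borrows from Guo and Shmaya the use of two proposals and of a payoff promise tied to the best single proposal. Part 2 uses a random-subset construction of the kind familiar from Paninski (2008).

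**Corollary 2.** *In a two-group market with maximal bias $\beta$, the welfare guarantee is as follows.*

| Audit size | $\rho^*$ | Value at $\beta=2$ |
|---|---|---|
| Bounded | $\rho_0(\beta)$ | $0.800$ |
| $n_J\to\infty$ and $n_J=O(2^{J/2})$ | $\rho_1(\beta)$ | $0.854$ |
| $n_J2^{-J/2}\to\infty$ | $1$ | $1$ |

*Moreover, $\rho^*=1$ if and only if $n_J2^{-J/2}\to\infty$.*

*Proof.* If $n_J2^{-J/2}\to\infty$, apply Proposition 1 with $\varepsilon$ tending to zero sufficiently slowly. The remaining claims follow from Corollary 1 and Proposition 3. ∎

Thus any sequence of audits large enough to approach the first best can do so with no discrimination at all.

## 5 Conclusion

The case for algorithmic audits does not require that the planner learn the ground truth, or that quality be tied to group composition. With a sample of order $2^{J/2}$, she can make a firm's tastes irrelevant to its decisions at an arbitrarily small cost in welfare. Smaller audits leave a worst-case loss that no regulation can avoid, and we have computed it for the two-group market.

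We have kept RKLM's assumptions that the firm knows $\theta$ and that the audit concerns the true outcome of interest. Relaxing either is open. So are the optimal dependence on $\varepsilon$ in Proposition 1 and the extension of Proposition 3 to more groups.

## References

Armstrong, M. and J. Vickers (2010). A model of delegated project choice. *Econometrica* 78.

Blattner, L., S. Nelson and J. Spiess (2023). Unpacking the black box: Regulating algorithmic decisions. arXiv:2110.03443.

Chiesa, A. and T. Gur (2018). Proofs of proximity for distribution testing. *ITCS*.

Cole, R., V. Gkatzelis and G. Goel (2013). Mechanism design for fair division. *EC*.

Dughmi, S., J. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

Fotakis, D., C. Tzamos and E. Zampetakis (2015). Who to trust for truthfully maximizing welfare? arXiv:1507.02301.

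Frankel, A. (2014). Aligned delegation. *American Economic Review* 104.

Frankel, A. (2021). Selecting applicants. *Econometrica* 89.

Gan, T. and Y. Li (2026). Screening for choice sets. arXiv:2601.15580.

Gans, J. (2026). Optimal use of preferences in artificial intelligence algorithms. arXiv:2601.18732.

Goldreich, O. (2016). The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*.

Goldreich, O. and D. Ron (2011). On testing expansion in bounded-degree graphs. In *Studies in Complexity and Cryptography*.

Goldwasser, S., G. Rothblum, J. Shafer and A. Yehudayoff (2021). Interactive proofs for verifying machine learning. *ITCS*.

Guo, Y. and E. Shmaya (2023). Regret-minimizing project choice. *Econometrica* 91.

He, W., F. Li, J. Li, T. McGovern, J. B. Napp, H. Ye and W. Zheng (2026). Delegation without priors. arXiv:2609.35156.

Liang, A., J. Lu, X. Mu and K. Okumura (2021, later revised). Algorithm design: A fairness-accuracy frontier. arXiv:2112.09975.

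Martellini, P. and G. Menzio (2024). A delegation approach to regulating hiring discrimination. NBER Working Paper 32018.

McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.

Mutreja, S. and J. Shafer (2023). PAC verification of statistical algorithms. *COLT*.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.

Rambachan, A., J. Kleinberg, J. Ludwig and S. Mullainathan (2020). An economic approach to regulating algorithms. Version of February 16, 2020, whose numbering we follow. Revised as NBER Working Paper 27111.

Verma, R., P. Manisha and S. Gujar (2026). Fairness auditing: Lower bounds on company manipulation. arXiv:2608.00568.

## A Proofs of Main Results

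### Proof of Proposition 1

Set

$$L=\lceil16/\varepsilon^2\rceil,\qquad\eta=K^2L^2,\qquad\tau=\frac1{LK2^J},\qquad\bar P(x)=\tau\lfloor P(x)/\tau\rfloor.$$

Then $\bar P\le P$ and $\sum_x\bar P(x)\ge1-1/L\ge1/2$. For functions on cells, write $\langle a,a'\rangle=\sum_x\bar P(x)a(x)a'(x)$, and let $\|\cdot\|$ be the associated seminorm. Let $T_r(c)=\{t:q(t)=q^r(c)\}$, a nonempty compact convex set. Define

$$F_r(\theta)=\frac1L\sum_{i=1}^L\ \max_{t\in T_r(i/L)}\Big\{\langle\psi\theta,t\rangle-\frac{\|t\|^2}{2L}\Big\},\qquad\sigma_r(\theta)=\frac{e^{\eta F_r(\theta)}}{\sum_se^{\eta F_s(\theta)}}.$$

After a disclosure $\hat\theta$ with values in $[0,1]$, the planner draws roster $r$ with probability $\sigma_r(\hat\theta)$.

**Step 1: The truthful lottery is nearly optimal at every capacity.** For $y\in[0,p_g]$, let $V_g(y)=\max\{u_g(t):q_g(t)=y\}$. This function is nondecreasing and 1-Lipschitz. The highest welfare on $T_r(c)$ is $S_r(c)=\sum_gV_g(q^r_g(c))$.

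We first find a roster with $S_r\ge S^*-1/L$ everywhere. Admitting in descending order of $\psi\theta$ gives a continuous nondecreasing path $q^*(c)$ with $\sum_gq^*_g(c)=c$ and $S^*(c)=\sum_gV_g(q^*_g(c))$. Date the $i$-th entry of group $g$ by the first $c$ at which $q^*_g(c)\ge ip_g/L$, and list the entries by date. The entries dated at most $c$ form a prefix of total length at most $c$. Hence $q^r_g(c)\ge q^*_g(c)-p_g/L$ for every $g$, and so $S_r(c)\ge S^*(c)-1/L$.

Let $\bar S_r$ and $\bar S^*$ denote averages over $c\in\{1/L,\dots,1\}$. The bounds on $\bar P$ and $\|t\|\le1$ give

$$\bar S_r-\frac3{2L}\le F_r(\theta)\le\bar S_r.$$

There are at most $K^{KL}$ rosters, so the entropy of $\sigma(\theta)$ is at most $K^2L$. This entropy equals $\log\sum_se^{\eta F_s}-\eta\sum_r\sigma_rF_r$. Therefore

$$\sum_r\sigma_r\bar S_r\ \ge\ \sum_r\sigma_rF_r\ \ge\ \max_rF_r-\frac1L\ \ge\ \bar S^*-\frac7{2L}.$$

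Let $R(c)=S^*(c)-\sum_r\sigma_r(\theta)S_r(c)\ge0$. As a difference of two nondecreasing 1-Lipschitz functions, $R$ is 1-Lipschitz. Its integral thus exceeds its grid average by at most $1/(2L)$, so $\int_0^1R\le4/L$. Since $R(0)=R(1)=0$, the region under its graph contains a triangle of height $R(C)$ and base $2R(C)$. Hence, for every $C$,

$$R(C)\le2/\sqrt L\le\varepsilon/2.\tag{1}$$

**Step 2: The effect of a misreport on the lottery.** Fix $\hat\theta$ and let $\delta=\theta-\hat\theta$. Consider one of the maximization problems defining $F_r(\hat\theta)$, with maximizer $\hat t$ and value $M$. By first-order optimality, every $t$ in its domain satisfies

$$\langle\psi\hat\theta,t\rangle-\frac{\|t\|^2}{2L}\le M-\frac{\|t-\hat t\|^2}{2L}.$$

Also $\langle\psi\delta,t-\hat t\rangle\le\frac L2\|\delta\|^2+\frac1{2L}\|t-\hat t\|^2$. So the value at $\theta$ is at most $M+\langle\psi\hat t,\delta\rangle+\frac L2\|\delta\|^2$. Taking $t=\hat t$ shows that it is at least $M+\langle\psi\hat t,\delta\rangle$.

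Let $d_r$ be the average of $\psi\hat t$ over the $L$ problems. It takes values in $[0,1]$, can be computed from $\hat\theta$, and satisfies

$$0\le F_r(\theta)-F_r(\hat\theta)-\langle d_r,\delta\rangle\le\tfrac L2\|\delta\|^2.$$

Put $\bar d=\sum_s\sigma_s(\hat\theta)d_s$. The numbers $\langle d_s,\delta\rangle$ lie in an interval of length $\|\delta\|$. Hoeffding's lemma states that $\mathbb Ee^{\eta(X-\mathbb EX)}\le e^{\eta^2l^2/8}$ when $X$ lies in an interval of length $l$. It gives

$$\frac{\sigma_r(\theta)}{\sigma_r(\hat\theta)}=\frac{e^{\eta(F_r(\theta)-F_r(\hat\theta))}}{\sum_s\sigma_s(\hat\theta)e^{\eta(F_s(\theta)-F_s(\hat\theta))}}\ge\exp\Big(\eta\langle d_r-\bar d,\delta\rangle-\Big(\frac{\eta L}2+\frac{\eta^2}8\Big)\|\delta\|^2\Big).$$

Since $L\le\eta$, we conclude that

$$\sigma_r(\hat\theta)\,e^{\ell_r}\le\sigma_r(\theta),\qquad\text{where }\ell_r=\eta\langle d_r-\bar d,\delta\rangle-\eta^2\|\delta\|^2.\tag{2}$$

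**Step 3: A bounded unbiased estimate of $\ell_r/3$.** Give cell $x$ a total of $\lfloor P(x)/\tau\rfloor$ bins. Assign a record from $x$ to one of these bins at random, each with probability $\tau/P(x)$, and discard it with the remaining probability. Each record then falls in each bin with probability $\tau$. The number of bins $N$ satisfies $1/2\le N\tau\le1$.

Take a batch of $\nu=\lceil2\tau^{-1/2}\rceil+1$ records, and let $X$ count the pairs that share a bin. A given pair does so with probability $\kappa=N\tau^2\ge\tau/2$, so $\mu=\mathbb EX\ge1$. Two distinct pairs both do so with probability $\kappa^2$ if they are disjoint, and $\kappa\tau\le2\kappa^2$ otherwise. By Cauchy–Schwarz,

$$\Pr\{X>0\}\ge\frac{\mu^2}{\mathbb EX^2}\ge\frac{\mu^2}{\mu+2\mu^2}\ge\frac13.$$

If $X>0$, select the lexicographically first such pair of record indices. By symmetry, each bin contains the selected pair with probability $\omega=\Pr\{X>0\}/N\ge\tau/3$. Keep the pair with probability $\tau/(3\omega)$. A pair from cell $x$ is then kept with probability exactly $\bar P(x)/3$. The selection ignores outcomes, so given $x$ the pair's outcomes $Y,Y'$ are independent with mean $\theta(x)$.

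Set $Z=0$ if no pair is kept, and otherwise

$$Z=\eta\big(d_r(x)-\bar d(x)\big)\big(Y-\hat\theta(x)\big)-\eta^2\big(Y-\hat\theta(x)\big)\big(Y'-\hat\theta(x)\big).$$

The planner can compute $Z$ without knowing $\theta$, and

$$|Z|\le2\eta^2,\qquad\mathbb EZ=\ell_r/3.\tag{3}$$

**Step 4: A threshold test.** Let $\alpha=\varepsilon/2$, $m=\lceil48^2\eta^4/\alpha^3\rceil$ and $B\sim\mathrm{Bin}(m,1/2)$. Let $k$ be the least integer with $\Pr\{B\le k\}\ge\alpha$. Define

$$\phi(p)=\Pr\{\mathrm{Bin}(m,p)\ge k\},\qquad\pi=\phi(1/2),\qquad A=\phi'(1/2)/\pi.$$

Then $\pi>1-\alpha$ and $k\le m/2$. We claim that $A\ge12\eta^2$.

Put $a=\frac12\sqrt{m/\alpha}$, so that $1\le a\le m/4$. Chebyshev's inequality and symmetry give $\Pr\{B\le m/2-a\}\le\alpha/2$. Hence $k>m/2-a\ge m/4$, and the integers in $(m/2-a,k]$ carry probability at least $\alpha/2$. There are at most $2a$ of them and $k$ is the most likely, so $\Pr\{B=k\}\ge\alpha/(4a)$. From $\phi'(p)=k\binom mkp^{k-1}(1-p)^{m-k}$ we obtain

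$$A\ge\phi'(1/2)=2k\Pr\{B=k\}\ge\tfrac14\alpha^{3/2}\sqrt m\ge12\eta^2.$$

Next, the ratio

$$\frac{\phi(p)}{\phi'(p)}=p\int_0^1y^{k-1}\Big(\frac{1-yp}{1-p}\Big)^{m-k}dy$$

increases on $(0,1)$, so $\log\phi$ is concave. It lies below its tangent at $1/2$, which gives

$$\phi(p)\le\pi e^{A(p-1/2)}\qquad\text{for all }p\in[0,1].\tag{4}$$

**Step 5: Incentives and welfare.** Having drawn $r$, the planner computes $Z$ on each of $m$ disjoint batches. For each batch she tosses a coin with success probability $1/2+3Z/A$, which lies in $[0,1]$ by (3) and Step 4. The firm passes if at least $k$ coins succeed. This uses $m\nu=O(K^9\varepsilon^{-20}2^{J/2})$ records.

By (3), given $r$ the coins are independent with success probability $1/2+\ell_r/A$. By (4) and (2), roster $r$ is drawn and approved with probability

$$\sigma_r(\hat\theta)\,\phi(1/2+\ell_r/A)\ \le\ \pi\sigma_r(\hat\theta)e^{\ell_r}\ \le\ \pi\sigma_r(\theta).$$

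Both inequalities are equalities when $\hat\theta=\theta$.

A rule that follows $r$ and has $|t|\le C$ satisfies $0\le u_g(t)\le V_g(q^r_g(C))$. Every feasible strategy therefore satisfies

$$\mathbb Eu_g\le\pi\sum_r\sigma_r(\theta)V_g(q^r_g(C))\qquad\text{for every }g.\tag{5}$$

The strategy in part 1 attains all $K$ bounds at once. Since every $b_g$ is positive, the best responses are exactly the feasible strategies that attain all the bounds in (5). This set does not depend on $\lambda$, which proves parts 1 and 2. By (1), each such strategy yields welfare $\pi(S^*(C)-R(C))\ge S^*(C)-\varepsilon$. ∎

### Proof of Proposition 2

**Step 1: A regulation attaining $1/\Gamma_\gamma$.** The firm submits a sequence $(b^k,t^k)_{k\ge1}$ with $b^k\in\mathcal B$. The planner draws $k$ with probability $\max_jf^k_j/\Gamma_\gamma$, and admits nobody with the remaining probability. Independently for each group $g$, she carries out the admissions of $t^k$ in that group with probability $f^k_g/\max_jf^k_j$, and otherwise cancels them. Thus

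$$\mathbb Eu_g=U_g/\Gamma_\gamma,\qquad\text{where }U_g=\sum_kf^k_gu_g(t^k).$$

Each $t^k$ is carried out in full with positive probability, so a strategy is feasible exactly when $|t^k|\le C$ for all $k$. The feasible strategies form a compact set in the product topology. Because $\mathcal B$ is bounded, the series defining $U$ converges uniformly and $U$ is continuous. Hence best responses exist.

Take a best response of a firm with bias $b$, and let $t^*$ be a first-best rule. Inserting $(b,t^*)$ at the front of the sequence replaces $U_g$ by

$$\frac\gamma{b_g}u_g(t^*)+\Big(1-\frac\gamma{b_g}\Big)U_g.$$

This changes $b\cdot U$ by $\gamma(S^*(C)-S(U))$. The change cannot be positive, so $S(U)\ge S^*(C)$. Welfare is therefore at least $S^*(C)/\Gamma_\gamma$.

**Step 2: An upper bound for every regulation.** Fix a sequence $(b^k)$ in $\mathcal B$. Define

$$y^0=(1,\dots,1),\qquad y^k_g=\frac{y^{k-1}_g}{1+\gamma/b^k_g},\qquad v^k_g=\frac{y^k_g}{b^k_g}.$$

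Since $1/(1+z)\ge1-z$ for $z\ge0$ and $b^k_g\ge1$,

$$y^{k-1}=y^k+\gamma v^k,\qquad\gamma v^k_g\ge f^k_g/(1+\gamma).\tag{6}$$

Suppose that $\rho$ is attainable and $n_J\le\bar n$. Take $P$ uniform and $C=1/K$. Fix an integer $T$ and $\zeta\in(0,1)$, and put $c=\zeta\min_g\psi_g$. For $k\le T$, let type $k$ have bias $b^k$ and prediction function $\theta^k(g,w)=cv^k_g/\psi_g\le\zeta$. If this type admits group masses $q$, its payoff is proportional to $y^k\cdot q$ and welfare is $c\,v^k\cdot q$. First-best welfare is $cC\max_gv^k_g$.

Let $q^k$ be the expected masses under a best response of type $k$. Put $h_k=y^k\cdot q^k$ and $h_0=C$. The audit samples of any two types can be coupled to agree with probability at least $1-\bar n\zeta$. Type $k-1$ may copy the strategy of type $k$, and $y^{k-1}\cdot q$ always lies in $[0,C]$. Hence

$$h_{k-1}\ge y^{k-1}\cdot q^k-C\bar n\zeta.$$

This also holds for $k=1$, by the capacity constraint. Using (6) and attainability,

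$$h_{k-1}-h_k\ \ge\ \gamma v^k\cdot q^k-C\bar n\zeta\ \ge\ \frac{\rho C}{1+\gamma}\max_gf^k_g-\frac{\gamma e_J}c-C\bar n\zeta.$$

Sum over $k\le T$ and use $h_0-h_T\le C$. Let $J\to\infty$, then $\zeta\to0$, then $T\to\infty$. This gives $\rho\sum_k\max_gf^k_g\le1+\gamma$. Taking the supremum over sequences completes the proof. ∎

### Proof of Corollary 1

**Part 1.** Write $H(u)=\beta u_0+u_1$. Every firm in the market has payoff $\chi H+(1-\chi)S$ for some $\chi\in[0,1]$.

Let $\Gamma^\circ_\gamma\le\Gamma_\gamma$ be the value of $\sum_k\max_gf^k_g$ for the constant sequence $b^k=(\beta,1)$. For this sequence $f^k_1/f^k_0$ decreases in $k$, so

$$\Gamma^\circ_\gamma=1+\sum_k(f^k_1-f^k_0)^+=1+\max_k\big[(1-\gamma/\beta)^k-(1-\gamma)^k\big].$$

As $\gamma\to0$, this tends to $1+\max_{z\ge0}(e^{-z/\beta}-e^{-z})$. The maximum is at $z=\beta\log\beta/(\beta-1)$, and the limit equals $1/\rho_0(\beta)$. Proposition 2 gives $\rho^*\le\rho_0(\beta)$.

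Conversely, use the regulation in Step 1 of the proof of Proposition 2, allowing only the constant sequence and replacing $\Gamma_\gamma$ by $\Gamma^\circ_\gamma$. The insertion argument shows that a best response of the firm with $\chi=1$ has $S(U)\ge S^*(C)$. Let $U'$ come from a best response of a firm with the same $\theta$ and $C$ and with $\chi<1$. Optimality for the two firms gives

$$H(U)\ge H(U'),\qquad\chi H(U')+(1-\chi)S(U')\ge\chi H(U)+(1-\chi)S(U).$$

Hence $S(U')\ge S(U)$. So $\rho^*\ge1/\Gamma^\circ_\gamma$, and we let $\gamma\to0$.

**Part 2.** Put $a=(\beta-1)/K$ and $\rho=(a+1)/\beta$. Consider the sequence with $b^k_g=1$ if $k\equiv g\pmod K$, and $b^k_g=\beta$ otherwise. Summing a geometric series shows that $\sum_{k\equiv g}f^k_g\to1/(1+(K-1)/\beta)$ for each $g$. Hence $\liminf_{\gamma\to0}\Gamma_\gamma\ge1/\rho$.

For the reverse bound, let $h(y)=(K^{-1}\sum_gy_g^p)^{1/p}$ with $p=1+1/a$. This function is convex and homogeneous of degree one. Fix $y>0$, $b\in\mathcal B$ and a group $g$. Put $v_j=y_j/b_j$ and $z=y_g/h(y)$. Using $b_j\le\beta b_g$, Euler's identity and the weighted AM–GM inequality,

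$$v\cdot\nabla h(y)\ \ge\ \frac{v_g}\beta\Big[(\beta-1)\partial_gh(y)+\frac{h(y)}{y_g}\Big]=\frac{v_g}\beta\big[az^{1/a}+z^{-1}\big]\ \ge\ \rho v_g.$$

For any sequence $(b^k)$, convexity and (6) now give

$$h(y^{k-1})-h(y^k)\ge\gamma v^k\cdot\nabla h(y^k)\ge\frac\rho{1+\gamma}\max_gf^k_g.$$

Summing and using $h(y^0)=1$ yields $\Gamma_\gamma\le(1+\gamma)/\rho$. Thus $\Gamma_\gamma\to1/\rho$, and Proposition 2 applies. ∎

### Proof of Proposition 3

Write $\rho_1=\rho_1(\beta)$, and keep $H$ and $\chi$ from the preceding proof. On $\mathbb R^2_+$ we have $S\le H\le\beta S$. Steps 1 and 2 prove part 1, and Step 3 proves part 2.

**Step 1: A compromise between two proposals.** Take two points of $\mathbb R^2_+$. Let $z$ be the larger of their values of $H$, attained at $a^H$. Let $s$ be the larger of their values of $S$, attained at $a^S$. We claim that the convex hull of the two points and the origin contains points $v$ and $v'$ with

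$$H(v)=\rho_1z,\qquad S(v)\ge\rho_1s,\qquad H(v')=s.$$

The case $s=0$ is trivial, so scale to $s=1$. Let $y=H(a^S)$. Then $1\le y\le z\le\beta$ and $S(a^H)\ge z/\beta$. Take $v'=a^S/y$.

If $y\ge\rho_1z$, take $v=(\rho_1z/y)a^S$, whose coefficient lies in $[\rho_1,1]$. Otherwise take $v=\omega a^H+(1-\omega)a^S$, where

$$0<\omega=\frac{\rho_1z-y}{z-y}\le\frac{\rho_1z-1}{z-1}<1.$$

Then $H(v)=\rho_1z$ and $S(v)\ge1-\omega(1-z/\beta)$. It suffices to show that $(\rho_1z-1)(\beta-z)\le(1-\rho_1)\beta(z-1)$. This rearranges to

$$\rho_1(2\beta-z-\beta/z)\le\beta-1.$$

The last inequality holds because $z+\beta/z\ge2\sqrt\beta$ and $2\rho_1(\beta-\sqrt\beta)=\beta-1$.

**Step 2: The regulation.** Let $n\ge16$, $\gamma=n^{-1/4}$ and $\rho'=(1-\gamma)\rho_1\in[1/4,1]$. The firm submits two rules $t^1,t^2$ with values in $\{0,1/n,\dots,1\}$. The strategy set is finite, so best responses exist. From records $(g_j,w_j,Y_j)$, the planner forms the unbiased estimates

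$$\hat u_g(t^i)=\frac1n\sum_{j=1}^n\psi_gY_j\,t^i(g_j,w_j)\,\mathbf 1\{g_j=g\}.$$

She applies Step 1 to $\hat u(t^1)$ and $\hat u(t^2)$. She then randomizes among $t^1$, $t^2$ and admitting nobody, with weights that represent $(1-\gamma)v+\gamma v'$. With probability $1/n$ she instead carries out one of the two rules, chosen by a fair coin. A strategy is therefore feasible exactly when both rules respect the firm's capacity.

Below, $\Delta$ denotes an error of size $O(n^{-1/2})$, which may change from line to line and whose constant depends only on $\beta$. Each estimate has mean absolute error at most $n^{-1/2}$. So the expected true outcome vector $\bar u$ of any feasible strategy satisfies

$$|H(\bar u)-\rho'\mathbb Ez-\gamma\mathbb Es|\le\Delta,\qquad S(\bar u)\ge\rho'\mathbb Es-\Delta.\tag{7}$$

Write $S^*=S^*(C)$ and $H^*=\max\{H(u(t)):|t|\le C\}$. Since $\mathbb Ez\le H^*+\Delta$, (7) implies

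$$H(\bar u)\le\rho'H^*+\frac\gamma{\rho'}S(\bar u)+\Delta.\tag{8}$$

The firm can submit maximizers of $H$ and of $S$, rounded down to the grid. By (7), this earns at least

$$\chi(\rho'H^*+\gamma S^*)+(1-\chi)\rho'S^*-\Delta.$$

A best response earns at least as much. Comparing with (8), its outcome satisfies

$$\Big(\frac{\chi\gamma}{\rho'}+1-\chi\Big)\big(\rho'S^*-S(\bar u)\big)\le\Delta.$$

The first factor is at least $\gamma$. Hence $S(\bar u)\ge\rho_1S^*-O(n^{-1/4})$, uniformly in $J$, $P$ and the firm's type. This proves part 1.

**Step 3: Concealing the best members of group 1.** Suppose that $\rho$ is attainable, and pass to a subsequence along which $n_J\le D\,2^{J/2}$ for a constant $D$. Take $P$ uniform, fix $C\in(0,1/2)$ and put $c=\min_g\psi_g$. All firms below have bias $(\beta,1)$, capacity $C$ and $\theta(0,w)=c/(\psi_0\sqrt\beta)$. They differ only on group 1.

- The *flat* type has $\theta(1,w)=2Cc/\psi_1$ for all $w$.
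- For $Q\subseteq\{0,1\}^J$, type $Q$ has $\theta(1,w)=(c/\psi_1)\mathbf 1\{w\in Q\}$.

Draw $Q$ by including each $w$ independently with probability $2C$.

Couple the audit sample of the flat type with that of the random type $Q$ as follows. Use the same cells in both. Use the same outcomes for all group 0 records and for the first record in each group 1 cell; these outcomes have the same joint distribution in the two cases. The expected number of records that repeat an earlier cell is at most $\binom{n_J}2 2^{-J-1}\le D^2/4$. Given the cells, a repeated group 1 record has $Y=1$ with probability at most $2C$ in each sample. The two samples therefore differ with probability at most $D^2C$.

Let $\bar q_0$ be the expected mass of group 0 admitted under a best response of the flat type. For this type, welfare is at most $c\bar q_0/\sqrt\beta+2cC^2$, while first-best welfare is at least $cC/\sqrt\beta$. Hence

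$$\bar q_0\ge\rho C-2\sqrt\beta\,C^2-o(1).$$

Choose a best response for each type $Q$, and let $(\bar u_0,\bar u_1)$ be the expected outcome vector, averaged over $Q$. Every type $Q$ may copy the flat type's strategy. By the coupling, doing so admits on average a mass of at least $\bar q_0-D^2C^2$ from group 0. Each unit of that mass pays the firm $c\sqrt\beta$. Dividing the resulting payoff inequality by $\sqrt\beta$ gives

$$\sqrt\beta\,\bar u_0+\frac{\bar u_1}{\sqrt\beta}\ge c\rho C-c(2\sqrt\beta+D^2)C^2-o(1).\tag{9}$$

First-best welfare for type $Q$ is at least $c\min\{C,|Q|2^{-J-1}\}$. By the law of large numbers, the mean of this bound tends to $cC$. Attainability then gives

$$\bar u_0+\bar u_1\ge c\rho C-o(1).\tag{10}$$

The left sides of (9) and (10) add to $(1+\beta^{-1/2})(\sqrt\beta\,\bar u_0+\bar u_1)$. The capacity constraint gives $\sqrt\beta\,\bar u_0+\bar u_1\le cC$. Letting $J\to\infty$ along the subsequence, we obtain

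$$2\rho\le1+\beta^{-1/2}+(2\sqrt\beta+D^2)C.$$

Letting $C\to0$ yields $\rho\le\rho_1$. ∎
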